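# Analyzing Risk Factors under Dropout with Many Nuisance Parameters: Minimax Bounds Set by the Tail of the Weights

Claude

*Autonomous unpublished manuscript*

**Summary.** Studies of recovery in administrative claims adjust for thousands of provider effects and correct for dropout by inverse probability weighting. We ask how many nuisance parameters such a regression can support. The model is linear, with $n$ independent patients, $p$ arbitrary nuisance covariates, bounded errors, and a bounded risk factor that is not nearly collinear with the covariates. Covariates are lost together with the outcome. The observation probabilities $\pi$ are known and satisfy $P(\pi\le u)\le G(u)$, where $\int u^{-1}dG<\infty$.

We prove that the minimax error is at most of order $n^{-1/2}+G(Cp/n)$ and, for every $\eta>0$, at least of order $n^{-1/2}+n^{-\eta}G\{p/(C_\eta n)\}$. For tails $G(u)\asymp u^a$, the root-$n$ boundary is $p=n^{1-1/(2a)+o(1)}$. If $G$ allows unbounded weights and $p$ is proportional to $n$, no estimator converges uniformly at any polynomial rate, although the effective sample size is proportional to $n$. A resampling estimator attains the upper bound. With nondegenerate errors and $p=o(n)$, it gives valid normal intervals below the boundary.

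## 1 Introduction

The number of days that an older adult spends at home after a hip fracture depends on the patient and on the providers who deliver care. Claims record little about providers, so analysts absorb their influence into fixed effects. Follow-up also ends early for the sickest patients, so the remaining records are weighted. Shen et al. [1] combined these two devices in a study of 16,562 patients with dementia from 2,268 hospitals, and outlined extensions to time-varying hospital effects and many patient covariates. Their theory assumes that the nuisance parameters are estimated consistently.

Three difficulties arise without that assumption. First, the nuisance dimension may be a sizable fraction of the sample size. Second, weights that depend on earlier outcomes are correlated with the errors. Third, unmeasured provider characteristics can concentrate the large weights in a few parts of the design. When covariates disappear at dropout, the analyst cannot see which parts these are.

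Earlier work treats these difficulties separately. With complete data, least squares permits root-$n$ inference with proportionally many covariates [2]. With few covariates, weighting is root-$n$ consistent when $E(1/\pi)$ is finite, and the known irregular rates concern heavier tails [3–5]. Skinner and D'Arrigo [6] address weighting bias in small clusters. Niu et al. [7] correct the inversion bias of sampled matrices using leverage scores of the complete matrix. Dereziński et al. [8] obtain unbiased least squares when the analyst controls the sampling. High-dimensional results for Gaussian covariates [9] and discrete covariates [10] concern unknown propensities and fully observed covariates.

To our knowledge, the best attainable accuracy has not been determined when the weights are known, the design is arbitrary, and whole records are missing. In this article we bound it from both sides for a linear model with bounded errors and a bounded, noncollinear risk factor. The deciding quantity is **the share of patients whose observation probability is below a constant multiple of $p/n$**. The bounds give the exact rate exponent for polynomial tails and the exact leading constant of the root-$n$ boundary for logistic-normal dropout. They also show that Kish's effective sample size [11] does not by itself determine how many parameters can be fitted.

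Section 2 presents the model, the estimator and the theorems. Section 3 evaluates them under specific dropout laws, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Notation

Patients $j=1,\dots,n$ are independent but need not be identically distributed. Each has a fixed number $K$ of scheduled visits, and

$$
Y_{jk}=X_{jk}\beta+Z_{jk}^T\theta+\epsilon_{jk},\qquad k=1,\dots,K. \tag{1}
$$

The scalar $\beta$ is the target. The vector $Z_{jk}\in\mathbb R^p$ may contain provider indicators, their interactions with visit or patient variables, and the other risk factors. The parameter $\theta$ is unrestricted. We condition on hospital sizes and hospital-level confounders, so these may be related in any way.

Let $R_{jk}$ indicate that the row $(X_{jk},Z_{jk},Y_{jk})$ is observed. Its conditional mean given the patient's complete record, including auxiliary variables, is $\pi_{jk}>0$. We assume that $\pi_{jk}$ is known for observed rows, and put $W_{jk}=R_{jk}/\pi_{jk}$. Monotone dropout that is missing at random with known hazards is a special case. We write $\bar P$ and $\bar E$ for probabilities and expectations averaged over patients.

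### 2.2 Existing method

**Weighted profile least squares.** The estimator of [1] minimizes $\sum_{j,k}W_{jk}(Y_{jk}-X_{jk}\beta-Z_{jk}^T\theta)^2$. Profiling out $\theta$ makes the contribution of each row nonlinear in its own weight. The identity $E(W_{jk}\epsilon_{jk})=0$ then no longer removes the bias, as Section 3 shows.

**Inverse sampling.** Retaining records with probability proportional to their weights undoes unequal selection, and averaging over repetitions recovers precision [12,13]. Within-cluster resampling [14] similarly draws one record per cluster. We use both ideas.

### 2.3 Proposed method

Choose a rate $0<t\le 1/(2K)$ and cap the weights at

$$
\tilde W_{jk}=\min\{W_{jk},\,1/(2Kt)\}. \tag{2}
$$

Independently for each patient, draw at most one row, taking row $k$ with probability $t\tilde W_{jk}$. Let $S$ be the set of drawn rows. Define $f(S)$ as the maximizer of

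$$
\sum_{(j,k)\in S}\Big(f_{jk}X_{jk}-\tfrac12f_{jk}^2\Big)
\quad\text{subject to}\quad |f_{jk}|\le1,\qquad \sum_{(j,k)\in S}f_{jk}Z_{jk}=0, \tag{3}
$$

and set $f_{jk}=0$ outside $S$. These are the clipped residuals of a Huber regression [15] of $X$ on $Z$. Averaging over draws with the data held fixed, put

$$
h=t^{-1}E_Sf(S),\qquad 
\hat\beta=\frac{\sum_{j,k}h_{jk}Y_{jk}}{\sum_{j,k}h_{jk}X_{jk}}, \tag{4}
$$

with $\hat\beta=0$ if the denominator vanishes.

The linear constraint in (3) removes $\theta$ exactly. Drawing one row per patient makes $h_{jk}$ linear in its own weight. Clipping prevents an unfavorable design from magnifying the bias caused by (2).

### 2.4 Asymptotic properties

Fix $c\in(0,1/8]$ and a distribution function $G$ on $(0,1]$ with $D=\int u^{-1}dG(u)<\infty$. Set $G(u)=1$ for $u\ge1$. We assume:

1. $|X_{jk}|\le1$, $|\epsilon_{jk}|\le2$, and $\epsilon_{jk}$ has mean zero given all of patient $j$'s covariates.
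2. $\bar P(\pi_{jk}\le u)\le G(u)$ for all $k$ and $u$.
3. $\sum_k\bar P(|X_{jk}-Z_{jk}^T\gamma|\ge c)\ge c$ for every $\gamma\in\mathbb R^p$.

The first assumption suits bounded outcomes such as days at home, after rescaling. The second restricts only the marginal law of the weights. It implies that Kish's effective sample size $n/\bar E(W_{jk}^2)$ is at least $n/D$ at every visit. The third excludes near collinearity. No sparsity, leverage or moment condition is placed on $Z$.

The first theorem allows any *working weights*: functions of the patient's own observed data with $0\le\tilde W_{jk}\le R_{jk}/(2Kt)$. Put

$$
V=\sum_k\bar E\tilde W_{jk}^2,\qquad \Delta=\sum_k\bar E|\tilde W_{jk}-W_{jk}|.
$$

**Theorem 1.** *Under Assumptions 1 and 3, there are constants $C_1$ and $C$, depending only on $K$ and $c$, such that whenever $C_1p/n\le t\le1/(2K)$,*

$$
E\min(|\hat\beta-\beta|,1)\le C\Big\{\sqrt{V/n}+\Delta+\frac1{nt}\Big\}.
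$$

*The bound remains valid when $E_S$ is replaced by an average over $n$ independent draws.*

Thus $n$ convex quadratic programs suffice. For the weights (2), $V\le KD$ and $\Delta\le KG(2Kt)$. If probabilities $\hat\pi$ are fitted on independent patients, the theorem applies conditionally on the fit. The bound on $\Delta$ then increases by $\sum_k\bar E|\pi_{jk}/\hat\pi_{jk}-1|$.

Let $\mathcal R_n$ be the infimum over all estimators of the supremum of $E\min(|\hat\beta-\beta|,1)$ over laws satisfying Assumptions 1–3. The next theorem is the main result.

**Theorem 2.** *Let $n\ge4$ and $1\le p\le n$. There is a constant $C$, depending only on $K$, $c$ and $D$, with the following properties.*

*(a) The minimax error satisfies*
$$\mathcal R_n\le C\{n^{-1/2}+G(Cp/n)\}.$$

*(b) For every $\Lambda\ge2000$,*
$$\mathcal R_n\ge C^{-1}\Big\{n^{-1/2}+n^{-76/\log\Lambda}\,G\Big(\frac{p}{\Lambda n}\Big)\Big\}.$$

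*(c) For every $s\in(0,1)$ there is $c_s>0$ such that $\mathcal R_n\ge c_sG(pn^{-1-s})$ for all large $n$ and all $p\ge\sqrt n$. This holds even if, on every nonzero row, $Z$ consists of the indicators of $\lceil6/s\rceil$ categorical factors, $X=\pm1$, and $2/5\le P(X=1\mid Z)\le3/5$.*

*Both lower bounds hold with identically distributed patients, $|Y|\le1$, and dropout at the last visit only, where the observation probability is a baseline variable with law exactly $G$.*

Part (c) shows that the obstacle is present in ordinary multiway fixed-effects models with good exposure overlap.

To see the source of the obstacle, consider a small group of rarely observed patients. If they are spread thinly over the design, their outcomes call for a correction to the slope fitted on everyone else. If they are concentrated in a few places, nuisance effects can produce the same apparent correction. Below observation probability about $p/n$, too few of them are seen together to separate these explanations.

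**Inference.** Fit (1) by ordinary least squares on one further draw $S$. Let $\hat\epsilon_{jk}$ be the resulting residuals on all observed rows, clipped to $[-2,2]$, and put

$$
\hat s^2=\frac{\sum_j(\sum_kh_{jk}\hat\epsilon_{jk})^2}{(\sum_{j,k}h_{jk}X_{jk})^2}.
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold and the covariance matrix of $\epsilon_j$ given the covariates is at least $cI_K$. Use (2) and (4), with*
$$t\to0,\qquad nt/p\to\infty,\qquad \sqrt n\,G(2Kt)\to0.$$
*Then $\hat s=O_p(n^{-1/2})$ and $(\hat\beta-\beta)/\hat s\to N(0,1)$ in distribution.*

## 3 Analytic evaluation

### 3.1 Data generation

The comparisons in this section are analytic; no simulations are reported.

Our first setting has $p$ hospitals with $m=n/p$ patients each and two visits. Here $Z$ is the hospital indicator, $(X_{j1},X_{j2})=(0,1)$, and $(\epsilon_{j1},\epsilon_{j2})=(0,A_j)$, where the $A_j$ are independent fair signs recorded at baseline. The first visit is always observed. The second is observed with probability $1$ if $A_j=1$ and $1/2$ otherwise.

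We then consider the full class of Section 2.4 with polynomial tails, with logistic dropout driven by a normal score, and with $p$ proportional to $n$.

### 3.2 Result assessment

**Proposition 1.** *In the first setting, if $p/\sqrt n\to\infty$, the error of weighted profile least squares exceeds $p/(20n)$ with probability tending to one.*

That estimator therefore loses the root-$n$ rate beyond $p\asymp\sqrt n$, even when no weight exceeds two. In the same setting, (4) keeps this rate until $p$ is a constant fraction of $n$.

**Corollary 1.** *Under Assumptions 1–3, with $p\le n$, the following hold.*

*(a) Let $G(u)\asymp u^a$ with $a>1$. For $p=\lfloor n^b\rfloor$ and $0<b\le1$,*
$$\mathcal R_n=n^{-\min\{1/2,\;a(1-b)\}+o(1)}.$$
*Moreover, $\mathcal R_n\asymp n^{-1/2}$ whenever $p=O(n^{1-1/(2a)})$.*

*(b) Let $G$ be the law of $1/(1+e^{-H})$, where $H$ is normal with variance $\sigma^2$, and fix $0<\eta<\sigma$. If $n/p\ge\exp\{(\sigma+\eta)\sqrt{\log n}\}$, then $\mathcal R_n\asymp n^{-1/2}$. If $n/p\le\exp\{(\sigma-\eta)\sqrt{\log n}\}$, then $\sqrt n\,\mathcal R_n$ grows at least as a positive power of $n$.*

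*(c) Let $p=\lfloor\kappa n\rfloor$ with $0<\kappa\le1$, and let $\pi_*$ be the lower endpoint of $G$. There is a constant $C'$, depending only on $K$, $c$ and $D$, such that $\mathcal R_n\asymp n^{-1/2}$ if $\kappa<\pi_*/C'$, and $\mathcal R_n\gtrsim n^{-1/4}$ if $\kappa>C'\pi_*$. If $\pi_*=0$, then $\mathcal R_n=n^{-o(1)}$ for every $\kappa$.*

In (a) and (b), the number of patients needed per nuisance parameter is, on the logarithmic scale, the upper $n^{-1/2}$ quantile of $1/\pi$. The last conclusion of (c) applies to logistic-normal dropout, although every moment of those weights is finite.

## 4 Discussion

Under a marginal restriction on the weights, their tail governs how many nuisance parameters a regression can support. For proportionally many parameters, the distinction between $\pi>0$ and $\pi$ bounded away from zero is decisive. The second condition permits root-$n$ estimation when $p/n$ is a small constant. The first alone guarantees no polynomial rate.

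The results have four limitations.

First, the lower bounds describe the worst design, and they use covariates that are unobserved after dropout, such as a later care setting. They do not rule out root-$n$ estimation in a model with hospital intercepts alone, or when all covariates are observed.

Second, the bounds differ by the factor $n^{-76/\log\Lambda}$ and by constants inside $G$, which we have not optimized. In particular, we do not decide whether uniform consistency is possible with unbounded weights and $p$ proportional to $n$.

Third, Theorem 3 treats the weights as known and uses a known bound on the errors.

Fourth, when dropout is death, (1) describes an immortal cohort, as in [1]. Estimands restricted to survivors need a separate analysis.

## Supplementary Material

### S1 Upper bounds and inference

#### S1.1 Two lemmas

Let $\mathcal X$ denote all covariates, observed or not. Let $O_j$ be patient $j$'s complete record together with $R_j$. Let $I_j\in\{0,\dots,K\}$ be the drawn visit, with $0$ meaning no draw. The pairs $(O_j,I_j)$ are independent, both unconditionally and given $\mathcal X$.

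Let $U_{jk}$ be the value of $f_{jk}(S)$ when $I_j$ is set to $k$. It depends only on $\mathcal X$ and $(I_i)_{i\ne j}$. Put $g_{jk}=E\{U_{jk}\mid\mathcal X,(O_i)_{i\neq j}\}$. Then $|g_{jk}|\le1$ and $h_{jk}=\tilde W_{jk}g_{jk}$.

Define $b_{jk}=E(\tilde W_{jk}\epsilon_{jk}\mid\mathcal X)$ and $\zeta_{jk}=\tilde W_{jk}\epsilon_{jk}-b_{jk}$. Since $\sum h_{jk}Z_{jk}=0$ and $E(W_{jk}\epsilon_{jk}\mid\mathcal X)=0$,

$$
\hat\beta-\beta=\frac{\sum_j\zeta_j^Tg_j+\sum_jb_j^Tg_j}{\sum h_{jk}X_{jk}},
\qquad \sum_{j,k}E|b_{jk}|\le2n\Delta, \tag{S1}
$$

where the identity holds whenever the denominator is nonzero.

In the first lemma, all moments are conditional on $\mathcal X$. Write the Hoeffding decompositions as $U_j=\sum_AU_{j,A}$ and $g_j=\sum_Ag_{j,A}$, over sets $A$ of patients not containing $j$. Let $\rho_i$ be the least constant such that $\operatorname{Var}E\{a(I_i)\mid O_i\}\le\rho_i\operatorname{Var}a(I_i)$ for every function $a$.

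**Lemma 1.** *We have $\rho_i\le1/2$, $\sum_AE|U_{j,A}|^2\le K$, and*
$$E|g_{j,A}|^2\le\Big(\prod_{i\in A}\rho_i\Big)E|U_{j,A}|^2.$$
*For every collection $\mathcal J$ of pairs $(j,A)$ determined by $\mathcal X$,*

$$
E\Big(\sum_{\mathcal J}\zeta_j^Tg_{j,A}\Big)^2\le\sum_{\mathcal J}(1+|A|)\,E|\zeta_j|^2\,E|g_{j,A}|^2. \tag{S2}
$$

*Proof.* Since $P(I_i=0\mid O_i)\ge1/2$, we can write $I_i=B_iI_i'$, where $B_i$ is a fair Bernoulli variable independent of $(O_i,I_i')$. Subtract a constant so that $a(0)=0$. Then

$$
\operatorname{Var}a(I_i)\ge\tfrac12\operatorname{Var}a(I_i')\ge\tfrac12\operatorname{Var}E\{a(I_i')\mid O_i\}=2\operatorname{Var}E\{a(I_i)\mid O_i\}.
$$

The second claim follows from orthogonality and $|U_j|^2\le K$.

Next, $g_{j,A}=E\{U_{j,A}\mid(O_i)_{i\in A}\}$. This conditional expectation is a tensor product of operators whose squared norms on centered functions are $\rho_i$. That proves the third claim.

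Finally, $\zeta_j^Tg_{j,A}$ depends only on the records indexed by $A\cup\{j\}$ and is centered in each of them. Terms with different index sets are orthogonal, and at most $1+|A|$ terms share an index set. Cauchy–Schwarz and the independence of $\zeta_j$ and $g_{j,A}$ give (S2). ∎

Let $\mathcal C$ be the class of sets $\{(x,z):|ax+z^T\gamma|\ge\eta\}$, with $a\in\mathbb R$, $\gamma\in\mathbb R^p$ and $\eta>0$. For $Q\in\mathcal C$, let $N(Q)$ count the drawn rows whose covariates lie in $Q$. Put $T=\sup_{Q\in\mathcal C}|N(Q)-EN(Q)|$.

**Lemma 2.** *If $\Delta\le1$, then $ET\le C\sqrt{pnt}$, $\operatorname{Var}T\le2Knt$, and*
$$EN(Q)\ge nt\Big[\sum_k\bar P\{(X_{jk},Z_{jk})\in Q\}-\Delta\Big].$$

*Proof.* Each set is a union of two half-spaces, so $\mathcal C$ has VC dimension $O(p)$. For a class of VC dimension $v$ on $N$ fixed points, the expected supremum of the absolute Rademacher sum is at most $C\sqrt{vN}$ [16, Chapter 13]. Symmetrization and $E|S|\le nt(K+\Delta)\le2Knt$ give the first bound.

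Replacing one patient by an independent copy changes $T$ by at most one. It causes no change if neither copy is drawn. The Efron–Stein inequality [16, Chapter 3] therefore gives $\operatorname{Var}T\le E|S|$.

The last claim follows from $E(W_{jk}\mid\mathcal X)=1$. ∎

#### S1.2 Proofs of Theorems 1 and 2(a)

We may assume $\Delta\le c/4$, since otherwise Theorem 1 is trivial. Because $(1+|A|)2^{-|A|}\le1$, Lemma 1 gives

$$
E\Big(\sum_j\zeta_j^Tg_j\Big)^2\le4KnV.
$$

The numerator in (S1) thus has mean absolute value at most $2\sqrt{KnV}+2n\Delta$.

For the denominator, let $\ell(u)=\max_{|v|\le1}(uv-v^2/2)$ be the Huber loss. Duality in (3) gives

$$
\sum_Sf_{jk}X_{jk}\ge\min_\gamma\sum_S\ell(X_{jk}-Z_{jk}^T\gamma)\ge\frac{c^2}2\min_\gamma N(\{|x-z^T\gamma|\ge c\})\ge0.
$$

By Assumption 3 and Lemma 2, each count on the right has mean at least $3cnt/4$. Choose $C_1\ge1$ so that $ET\le cnt/8$. Chebyshev's inequality shows that the minimum count is at least $cnt/2$, except with probability $C/(nt)$.

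By Markov's inequality, the conditional probability of a failed draw given the data exceeds $1/2$ with probability at most $2C/(nt)$. Hence

$$
P\Big(\sum h_{jk}X_{jk}<c^3n/8\Big)\le 2C/(nt). \tag{S3}
$$

This proves the bound in Theorem 1.

With $n$ draws, apply Markov's inequality to the fraction of failed draws to obtain (S3) again. The Monte Carlo error in the numerator has second moment at most $4E|S|^2/(nt^2)\le Cn$. It is absorbed in the bound, because $V\ge(1-\Delta)^2$.

For Theorem 2(a), use (2) with $t=C_1\max(p,\sqrt n)/n$. The claim is trivial if $2Kt>1$. Otherwise it follows from Theorem 1, the bounds $V\le KD$ and $\Delta\le KG(2Kt)$, and Markov's inequality $G(u)\le Du$. ∎

#### S1.3 Proof of Theorem 3

*Linearization.* Put $d_j=\max_kE(\pi_{jk}^{-1}\mid\mathcal X)$. By Assumption 2, the variables $\pi_{jk}^{-1}$, $W_{jk}^2$, $d_j$ and $|\zeta_j|^2$ are uniformly integrable under $\bar P$. Call patient $j$ *heavy* if $d_j>t^{-1/2}$, and *light* otherwise. Then $E\sum_{\rm heavy}d_j=o(n)$.

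For a light patient and small $t$, we have $E(\tilde W_{jk}\mid\mathcal X)\ge1-2Ktd_j\ge1/2$. Given $\mathcal X$, every function with $a(0)=0$ therefore satisfies

$$
\operatorname{Var}E\{a(I_j)\mid O_j\}\le Kt^2d_j\sum_ka(k)^2,\qquad
\operatorname{Var}a(I_j)\ge P(I_j=0)\,Ea(I_j)^2\ge\frac t4\sum_ka(k)^2.
$$

Thus $\rho_j\le4K\sqrt t$.

Let $\mathcal F$ be generated by $\mathcal X$ and the records of the heavy patients, and put $\bar g_j=E(g_j\mid\mathcal F)$. The difference $g_j-\bar g_j$ is the sum of the components $g_{j,A}$ for which $A$ contains a light patient. For these sets, $(1+|A|)\prod_{i\in A}\rho_i\le8K\sqrt t$. In particular, $E(|g_j-\bar g_j|^2\mid\mathcal X)\le C\sqrt t$.

Apply (S2) to these components for light $j$, and to all components for heavy $j$. Since $n\Delta=o(\sqrt n)$, we obtain

$$
\sum_{j,k}h_{jk}\epsilon_{jk}=\sum_{\rm light}\zeta_j^T\bar g_j+o_p(\sqrt n). \tag{S4}
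$$

*Normality.* Given $\mathcal F$, the summands on the right are independent and centered. Write $nv_n^2$ for their total conditional variance, so that $v_n=O_p(1)$.

Averaging $\tilde W_{jk}\epsilon_{jk}$ over $R_j$ gives $\epsilon_{jk}\min\{1,\pi_{jk}/(2Kt)\}$. For light patients, this differs from $\epsilon_{jk}$ by at most $8K\sqrt t$ in conditional mean square. Hence $\operatorname{Cov}(\zeta_j\mid\mathcal X)\succeq(c/2)I_K$ for all light patients when $n$ is large.

By (S3), with probability tending to one,

$$
c^3/8\le\Big(n^{-1}\sum\tilde W_{jk}^2\Big)^{1/2}\Big(n^{-1}\sum|g_j|^2\Big)^{1/2}.
$$

The first factor is $O_p(1)$, and $n^{-1}\sum|g_j|^2=n^{-1}\sum_{\rm light}|\bar g_j|^2+o_p(1)$. It follows that $1/v_n=O_p(1)$.

Uniform integrability gives the conditional Lindeberg condition, so (S4) divided by $\sqrt n\,v_n$ is asymptotically standard normal. It also gives the conditional weak law

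$$
n^{-1}\sum_{\rm light}(\zeta_j^T\bar g_j)^2=v_n^2+o_p(1). \tag{S5}
$$

*Variance estimation.* Let $u_{jk}$ be the fitted mean from the further draw minus the true mean. Given $\mathcal X$ and $S$, the drawn errors are independent, with means $b_{jk}/E(\tilde W_{jk}\mid\mathcal X)$. These means are bounded by 2. The least squares projection has rank at most $p+1$, so

$$
E\sum_Su_{jk}^2\le4(p+1)+2t\sum E|b_{jk}|=o(nt).
$$

Fix $\eta>0$. Only $o_p(nt)$ drawn rows have $|u_{jk}|\ge\eta$. The corresponding covariate set belongs to $\mathcal C$, so Lemma 2 shows that its population probability is $o_p(1)$. The VC bound, applied to all $n$ patients at each visit, then shows that this set contains $o_p(n)$ rows.

Since $|\hat\epsilon_{jk}-\epsilon_{jk}|\le\min(|u_{jk}|,4)$, uniform integrability gives $\sum\tilde W_{jk}^2(\hat\epsilon_{jk}-\epsilon_{jk})^2=o_p(n)$. Combining this with the bounds on the heavy patients, on $b_j$ and on $g_j-\bar g_j$ gives

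$$
\sum_j\Big(\sum_kh_{jk}\hat\epsilon_{jk}-1_{\{j\text{ light}\}}\zeta_j^T\bar g_j\Big)^2=o_p(n).
$$

The theorem follows from (S3)–(S5). ∎

### S2 Lower bounds

For the $n^{-1/2}$ term, let all rows before the last be zero and always observed. At the last visit, take $X$ to be a fair sign, $Z$ constant, and $Y=\pm1$ with conditional mean $\beta X$. Le Cam's two-point bound for $\beta=0$ and $\beta=1/(4\sqrt n)$ applies even with complete data.

For the other terms we use priors with matching moments, in the manner of [17,18]. The work lies in matching moments while enforcing one common slope in every block of the design.

#### S2.1 Blocks and matching priors

A *block* has $M$ cells, a vector $x\in\{-1,1\}^M$, and a space $\Theta\subset\mathbb R^M$ spanned by $q$ vectors. We require that, for every $\theta\in\Theta$, at least $M/4$ cells satisfy $|x_e-\theta_e|\ge1$.

Fix a family of multisets of at most $L$ cells, called *retained*. It must contain all singletons and be closed under taking submultisets. Let $\mathcal V$ be spanned by the monomials in variables $(\phi_e,\psi_e)$ whose multisets of cells are retained.

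For $F\in\mathcal V$, write $F[\nu,m]$ for its value at $\phi=\nu-1$ and $\psi=\nu m$, with products taken cellwise. Here $\nu$ will be the relative population size of a cell and $m$ its mean outcome. Define

$$
\mathcal K=\{(\nu,\theta):\nu\in[2,3]^M,\ \theta\in\Theta,\ \|\theta\|_\infty\le1/4\},\qquad \|F\|=\max_{\mathcal K}|F[\nu,\theta]|.
$$

Call the block *$\Gamma$-stable*, where $\Gamma\ge4$, if

$$
|F[\nu,\theta+\delta x]-F[\nu,\theta]|\le\Gamma\delta\|F\| \tag{S6}
$$

for all $F\in\mathcal V$, $\nu\in[1,3]^M$, $\theta\in\Theta$ with $\|\theta\|_\infty\le1/4$, and $0\le\delta\le1/\Gamma$.

**Lemma 3.** *Let the block be $\Gamma$-stable, let $0<w\le1$, and put $\delta=w/\Gamma$. There are two priors on $(\phi,\psi)$, indexed by $\beta\in\{0,\delta\}$, that give the same expectation to every $F\in\mathcal V$. Under each prior,*

$$
\frac{\psi}{1+\phi}\in\beta x+\Theta,\qquad |\psi_e|\le\phi_e\le2,\qquad E\phi_e\le3w.
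$$

*Proof.* Consider priors that put mass $1-w$ on $(\nu,m)=((1+w)\mathbf 1,\beta x)$ and distribute mass $w$ arbitrarily over $\{(\nu,\theta+\beta x):(\nu,\theta)\in\mathcal K\}$. All of them have the three displayed properties.

For each $\beta$, their expectation functionals form a compact convex subset of the dual of $\mathcal V$. If the two subsets were disjoint, some $F\in\mathcal V$ would satisfy

$$
(1-w)F[(1+w)\mathbf 1,\delta x]+w\min_{\mathcal K}F[\nu,\theta+\delta x]>(1-w)F[(1+w)\mathbf 1,0]+w\max_{\mathcal K}F[\nu,\theta].
$$

Subtract a constant so that $\min_{\mathcal K}F[\nu,\theta]=0$. The maximum is then $\|F\|$. By (S6), the left side is at most $(1-w)F[(1+w)\mathbf 1,0]+\Gamma\delta\|F\|$. Hence $\Gamma\delta\|F\|>w\|F\|$, a contradiction. ∎

#### S2.2 From blocks to a risk bound

**Lemma 4.** *Take a $\Gamma$-stable block with $q\le p$. Let $\Lambda\ge1$ and $a=8q/\Lambda$. Suppose that, for each $k\le L$, a sample of $k$ independent uniform cells fails to be retained with probability at most $\upsilon$. If*

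$$
\upsilon e^{2a}+\sum_{k>L}\frac{(2a)^k}{k!}\le\frac1{4n}, \tag{S7}
$$

*then*
$$\mathcal R_n\ge \frac{G\{p/(\Lambda n)\}}{8000(1+a)\Gamma}.$$

*Proof.* Put

$$
\pi_0=\frac p{\Lambda n},\qquad \omega=\min\{G(\pi_0),\tfrac12\},\qquad w=\frac{\omega}{1000(1+a)},\qquad B=\lfloor p/q\rfloor.
$$

We may assume $\omega>0$. For $\beta\in\{0,\delta\}$, draw $B$ independent pairs $(\phi_b,\psi_b)$ from the prior in Lemma 3.

*The population.* Rows before the last are zero and always observed. Let $\pi=\pi_{jK}$ be a baseline variable with law $G$. Call a patient *rare* on an event of probability $\omega$ contained in $\{\pi\le\pi_0\}$, randomizing if necessary. Given this status, the last row is independent of $\pi$ and is generated as follows.

- A patient who is not rare has a uniform block $b$, a uniform cell $e$, and $Y=0$.
- A rare patient has $(b,e,Y)=(b,e,y)$, for $y=\pm1$, with probability $(1-\omega)(\phi_{be}+y\psi_{be})/(2\omega BM)$. The remaining probability goes to the zero row $X=Z=Y=0$.

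Call the parameters *valid* if this remainder is nonnegative.

In cell $(b,e)$, set $X=x_e$. Let $Z$ contain the $q$ spanning vectors evaluated at $e$ in the coordinates reserved for block $b$, and zeros elsewhere. Then $E(Y\mid b,e)=\psi_{be}/(1+\phi_{be})$, so (1) and Assumption 1 hold. Assumption 2 holds by construction. Assumption 3 holds because $(1-\omega)/4\ge1/8$.

*Poisson reduction.* The joint law of status, $\pi$ and $R$ does not depend on the parameters. Neither does the law of the rows of patients who are not rare. Only the observed rare rows carry information.

Their number is binomial with success probability at most $\omega\pi_0\le1/2$. It is therefore stochastically dominated by a Poisson variable with mean $2n\omega\pi_0$. We may give the statistician this larger sample, from which the original data can be simulated.

The counts are now independent Poisson variables. The count at $(b,e,y)$ has mean

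$$
\lambda_{bey}=\mu\,\frac{\phi_{be}+y\psi_{be}}2,\qquad \mu=\frac{2n\pi_0(1-\omega)}{BM}\le\frac a{2M}.
$$

The zero row has mean count $\lambda_0=2n\omega\pi_0-\sum_bT_b$, where $T_b=\mu\sum_e\phi_{be}\le a$.

*The block counts.* The Poisson law in one block has the expansion

$$
\sum_{k\ge0}\frac1{k!}\sum_{i_1,\dots,i_k}\lambda_{i_1}\cdots\lambda_{i_k}\,(\mathsf d_{i_1}-\mathsf d_0)*\cdots*(\mathsf d_{i_k}-\mathsf d_0).
$$

Here $i$ ranges over pairs $(e,y)$, $\mathsf d_i$ is the point mass at the corresponding unit count vector, and $\mathsf d_0$ is the point mass at zero.

Each convolution has $\ell_1$ norm at most $2^k$, and each cell has total intensity at most $a/M$. Terms whose cells are retained have the same mean under both priors. The total variation distance between the two mixtures for one block is therefore at most the left side of (S7). For all $B\le n$ independent blocks it is at most $1/4$.

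*The zero count.* The mean $\bar\lambda_0=E\lambda_0$ is the same under both priors. Since $E\sum_bT_b\le6n\pi_0w$,

$$
P(\lambda_0<0)\le0.003,\qquad \bar\lambda_0\ge n\omega\pi_0,\qquad \operatorname{Var}\lambda_0\le6an\pi_0w.
$$

Poisson laws with means $\lambda_0\ge0$ and $\bar\lambda_0$ are within total variation distance $|\lambda_0-\bar\lambda_0|/\bar\lambda_0^{1/2}$. Replacing the zero count by an independent Poisson variable with mean $\bar\lambda_0$ thus changes each mixture by at most $\sqrt{0.006}<0.08$. Conditioning each prior on validity, which is the event $\lambda_0\ge0$, changes it by at most $0.003$.

The two valid mixtures are consequently within distance $1/4+2(0.083)<1/2$. Le Cam's bound gives $\mathcal R_n\ge\delta/4$, and $\omega\ge G(\pi_0)/2$ completes the proof. ∎

#### S2.3 Two stable designs

We use two classical facts [19, Chapter 5]. A real polynomial of degree $k$ that is bounded by one on $[-1,1]$ is bounded by $(2\xi)^k$ on $[-\xi,\xi]$, for $\xi\ge1$. Its derivative on $[-1,1]$ is bounded by $k^2$.

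The function $F[\nu,\theta]$ has degree at most $2L$ jointly and at most $L$ in $\theta$. Apply the first fact along lines through the center of $\mathcal K$, and the second along a direction $u\in\Theta$. For $\xi\ge5$, this gives

$$
|F[\nu,\theta+\tau u]-F[\nu,\theta]|\le L^2(2\xi)^{2L}\tau\|F\|, \tag{S8}
$$

whenever $\nu\in[0,(5+\xi)/2]^M$, $\theta\in\Theta$, $\|\theta\|_\infty\le1/4$, $\|u\|_\infty\le1$ and $0\le\tau\le1$.

**Proof of Theorem 2(b).** If $p\le\sqrt n$, the $n^{-1/2}$ bound suffices, because $G(u)\le Du$. Otherwise let $L=\lceil4\log n/\log\Lambda\rceil$, which is at most $p$.

Take cells $e=1,\dots,M$, with $M=4L$ and $x_e=(-1)^e$. Let $\Theta$ consist of the polynomials in $e$ of degree less than $L$, so $q=L$. Retain every multiset of size at most $L$.

If $|x_e-\theta_e|<1$ at both cells $2i-1$ and $2i$, then $\theta$ is nonzero and has a root between them. This happens for fewer than $L$ of the $2L$ pairs. At least $M/4$ cells therefore satisfy $|x_e-\theta_e|\ge1$, as required.

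For a set $J$ of $k$ cells, where $1\le k\le L$, let $\theta^J\in\Theta$ be the Lagrange interpolant of $x$ on $J$. Since the nodes are distinct integers,

$$
\|\theta^J\|_\infty\le\sum_{i=1}^k\frac{M^{k-1}}{(i-1)!(k-i)!}=\frac{(2M)^{k-1}}{(k-1)!}\le e^{8L}.
$$

Expand $F$ in the variables $(\nu,\psi)$, and let $F_J$ collect the monomials involving exactly the cells in $J$. Then

$$
F_J[\nu,m]=\sum_{J'\subset J}(-1)^{|J\setminus J'|}F[\nu1_{J'},m],\qquad F_J[\nu,\theta+\delta x]=F_J[\nu,\theta+\delta\theta^J].
$$

Apply (S8) with $\xi=5$ to each of the at most $2^L$ terms, and sum over the at most $2^{4L}$ sets $J$. For $\delta\le e^{-8L}$, the left side of (S6) is at most

$$
16^L\,2^L\,L^2\,100^L\,e^{8L}\,\delta\|F\|\le e^{18L}\delta\|F\|.
$$

The block is therefore $e^{18L}$-stable.

Here $\upsilon=0$ and $a=8L/\Lambda$. Because $16e/\Lambda\le\Lambda^{-1/2}$, the left side of (S7) is at most

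$$
\sum_{k>L}(16e/\Lambda)^k\le\Lambda^{-L/2}\le n^{-2}.
$$

Lemma 4 applies, with $(1+a)\Gamma\le e^{19L}\le e^{19}n^{76/\log\Lambda}$. ∎

**Proof of Theorem 2(c).** Put $\Lambda=n^s$, $d=\lceil n^{s/3}\rceil$ and $r=L=\lceil6/s\rceil$. The cells are the pairs $(z,x)\in\{1,\dots,d\}^r\times\{-1,1\}$. Let $\Theta$ consist of the additive functions $\sum_l\theta_l(z_l)$. It is spanned by $q=rd$ indicators, and $q\le p$ for large $n$. For each $\theta\in\Theta$, at least half of the cells satisfy $|x-\theta|\ge1$.

Retain a multiset of size at most $L$ if, for some $l$, its values of $z_l$ are all distinct. Then $\upsilon\le(L^2/d)^r=O(n^{-2})$ and $a=O(n^{-2s/3})$, so (S7) holds for large $n$.

To prove stability, assign independent fair signs to the levels of each factor. Let $u_l\in\Theta$ be the resulting function of $z_l$. For a function $\Phi$ of $\nu$, define

$$
(\mathcal E_l\Phi)(\nu)=E\,\Phi\{\nu(1+xu_l)\}.
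$$

Each $\mathcal E_l$ multiplies a monomial in $\nu$ by a constant. That constant equals one when the monomial's values of $z_l$ are distinct.

Now fix $\theta$ and $\delta$, and take $\Phi(\nu)=F[\nu,\theta+\delta x]-F[\nu,\theta]$. This is a linear combination of retained monomials in $\nu$, so $\prod_l(\mathrm{Id}-\mathcal E_l)\Phi=0$. Expanding the product expresses $\Phi(\nu)$ as a signed sum of fewer than $2^r$ expectations of $\Phi(\nu')$, where

$$
\nu'=\nu\prod_{l\in J}(1+xu_l)\in[0,3\cdot2^r]^M,\qquad \emptyset\ne J\subset\{1,\dots,r\}.
$$

For any $l\in J$, we have $x=u_l$ wherever $\nu'\ne0$. Hence

$$
\Phi(\nu')=F[\nu',\theta+\delta u_l]-F[\nu',\theta].
$$

Inequality (S8) with $\xi=6\cdot2^r$ proves stability with $\Gamma=2^rL^2(12\cdot2^r)^{2L}$. This constant depends only on $s$, so Lemma 4 gives the bound.

In the resulting population, factor $l$ has levels $(b,z_l)$. Within each block, $\nu$ is either constant or takes values in $[2,3]$. Therefore $P(X=1\mid Z)\in[2/5,3/5]$ on every nonzero row. ∎

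### S3 Proofs for Section 3

**Proof of Proposition 1.** In one hospital, let $T=\sum_jW_{j2}$. The estimation error is a ratio. This hospital contributes

$$
\frac m{m+T}\sum_jW_{j2}A_j
$$

to its numerator and $mT/(m+T)\le m$ to its denominator.

Let $T'=T-W_{12}\le2(m-1)$. The contribution to the numerator has mean

$$
\frac{m^2}2E\Big(\frac1{m+T'+1}-\frac1{m+T'+2}\Big)\ge\frac1{18}.
$$

Changing one patient changes it by at most 7. By the Efron–Stein inequality, the total numerator has variance $O(n)$, while its mean is at least $p/18$. The total denominator is at most $n$. Chebyshev's inequality completes the proof. ∎

**Proof of Corollary 1.** In Theorem 2(b), the exponent $76/\log\Lambda$ can be made arbitrarily small by choosing a fixed $\Lambda$. Part (a) then follows from Theorem 2 by substitution.

For (b), the normal tail gives $\log G(u)\sim-\log^2(1/u)/(2\sigma^2)$ as $u\to0$. At $\log(1/u)=(\sigma\pm\eta)\sqrt{\log n}+O(1)$, this yields

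$$
G(u)=n^{-(1\pm\eta/\sigma)^2/2+o(1)}.
$$

Both claims follow from Theorem 2 and the monotonicity of $G$.

For (c), $G(Cp/n)=0$ when $C\kappa<\pi_*$. When $\kappa>\Lambda\pi_*$, the value $G\{p/(\Lambda n)\}$ is bounded away from zero for large $n$. Choosing $76/\log\Lambda\le1/4$ gives the second claim. If $\pi_*=0$, every fixed $\Lambda$ qualifies, which gives the last claim. ∎
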